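# Probabilistic Timed Automata with a Threshold for Every Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-objective verification of a probabilistic timed automaton asks for one strategy that meets finitely many probability thresholds. Requirements such as a prescribed response-time distribution, stochastic dominance or the absence of a timing leak impose a threshold for every real deadline. We consider formulae that quantify universally over any number of real times within a bounded horizon. They compare affine thresholds with linear combinations of probabilities of difference constraints on these times and on the times of first visits to targets. Strategies may randomize over uncountably many delays, which is now necessary. We show that deciding whether some strategy satisfies such a formula exactly is EXPTIME-complete, both under almost-sure time divergence and under sure divergence combined with a sure parity objective. If the probabilities refer instead to visits within quantified time windows, the problem is undecidable, already for non-probabilistic timed automata with two clocks and horizon 1.

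**Keywords:** Probabilistic model checking · Timed automata · Multiple objectives · Randomized strategies.

## 1 Introduction

Systems whose behavior depends on both time and chance can be modeled by *probabilistic timed automata* (PTAs) [13], which add discrete probabilistic branching to timed automata [2]. A *strategy* of a PTA decides how long to wait and which edge to take.

Multi-objective analysis asks whether a single strategy satisfies several requirements at once. It is well developed for finite Markov decision processes (MDPs), both for probability thresholds [8] and for thresholds combined with *sure* objectives, which must hold on all paths [3,4]. Sproston [21] recently lifted these results to PTAs through the region graph. He showed that randomization over delays can be necessary, and conjectured that randomization over uncountably many delays brings no further advantage.

These works treat finitely many thresholds. In real time, however, a requirement often concerns a whole distribution. A response time may have to respect a latency curve, follow a given law, or be independent of a secret. Each of these is a continuum of threshold objectives, one for every deadline.

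**Example 1.** A PTA resets clocks $x,y,z$ at times $0<a<b<c<1$ chosen by the strategy. A probabilistic edge then selects $x$, $y$ or $z$ with probabilities $\frac14,\frac12,\frac14$. The PTA answers when the selected clock reaches 1, entering target $T_1$ if $y$ was selected and $T_2$ otherwise. Let $H_i$ be the time at which $T_i$ is reached. The time of the answer reveals nothing about the target exactly when
$$\forall t\in[0,2].\quad \Pr(H_1\le t)=\Pr(H_2\le t).$$
No strategy that randomizes over finitely many delays achieves this, because its earliest possible answer always leads to $T_2$. Yet the requirement is satisfiable. Draw $b$ uniformly and let $a=1-\sqrt{1-b}$ and $c=\sqrt b$. The distribution functions of $a$ and $c$ are $2u-u^2$ and $u^2$, and their average is that of $b$.

If the edge selects only $x$ or $y$, each with probability $\frac12$, the requirement becomes unsatisfiable, since $a$ has a smaller mean than $b$. Nevertheless, any finite set of deadlines can still be met exactly, and all deadlines can be met up to an arbitrarily small error.

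Thus neither sampling the deadlines nor approximation decides such requirements. In this paper we introduce *deadline formulae*, in which any number of real times up to a horizon $K$ are quantified universally. We obtain two results.

1. Deciding whether a PTA satisfies a deadline formula is EXPTIME-complete (Theorem 1). This holds under almost-sure time divergence, and under sure divergence together with a sure parity objective. Strict guards, strict and non-strict thresholds, and cycles that take no time are all allowed. The complexity class is thus the same as for a single reachability threshold [12].
2. If first visits are replaced by visits within quantified windows $(t,t']$, the problem is undecidable, even with horizon 1 (Theorem 2). In contrast, bounding the horizon restores decidability for many classical problems on timed automata [17].

Our threshold objectives are time-bounded, so Theorem 1 does not cover the untimed thresholds of [21].

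The main tool is a transfer principle (Proposition 1). Under a relative-interior condition, it turns a solution of finitely many linear equations into an exact solution of a continuum of them. We combine it with a finite description of non-negative multivariate distribution functions, which uses certain derivatives as well as values.

Several ingredients come from earlier work. Linear programs over flows are standard for multi-objective MDPs [8]. Our algorithm is a facial reduction [6], and alternating restriction to faces with pruning for a sure objective appears in [3]. The invariance of timed automata under monotone changes of fractional parts is used systematically in [5]. Our averaging lemma expresses the amenability of the automorphism group of the rational order [16,18].

The closest problems that we know of are the following. Haskell and Jain [10] formulate stochastic dominance constraints on the rewards of discrete-time MDPs as infinite linear programs. Infinite linear systems with symmetries are solved in [11], for finite sums of vectors indexed by one ordered datum, and in [9], for unordered data. Our unknowns are arbitrary measures on tuples of reals, and Example 1 shows that finite sums do not suffice.

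## 2 Preliminaries

**Measures on increasing tuples.** Let $I=(0,1)$ and $[n]=\{1,\dots,n\}$. Let $\Delta_k=\{x\in I^k\mid x_1<\dots<x_k\}$, so that $\Delta_0$ is a point. An *ordered space* of dimension at most $k$ is a finite disjoint union of copies of simplices $\Delta_j$ with $j\le k$.

Measures are finite, signed and Borel unless stated otherwise, and $\|\cdot\|$ denotes total variation. A measure $c$ is *diffuse* if, for each $u\in I$, the tuples having $u$ as a coordinate form a $|c|$-null set.

*Monotone* means non-decreasing. A *retiming* is a strictly increasing map $h:I\to I$, not necessarily continuous or onto. It acts on tuples coordinatewise, and we write $hc$ for the image of a measure $c$. A *random retiming* is a measurable family of retimings over a probability space.

**Profiles.** Fix an ordered space and a finite linear order $L$. An *$L$-word* consists of one of the simplices, say a copy of $\Delta_j$, and a monotone sequence of $j$ letters from $L$. An *$L$-profile* is a real vector indexed by $L$-words, with the $\ell^1$ norm.

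A monotone map $f:I\to L$ sends tuples to words, and hence a measure $c$ to a profile $fc$. We call all such $fc$ the $L$-profiles of $c$. Monotone maps $L\to L'$ act on profiles in the same way. The *standard* $[N]$-profile of $c$ is given by $f(x)=\lceil Nx\rceil$, and the points $i/N$ are the *standard cuts*.

**Distribution functions.** Let $\Lambda_m=\{z\in[0,1)^m\mid z_1\le\dots\le z_m\}$, and put $z_0=0$ and $z_{m+1}=1$. A point $z$ is determined by the set $S=\{j\in[m]\mid z_{j-1}<z_j\}$ and the increasing tuple $(z_j)_{j\in S}$. Thus $\Lambda_m$ is an ordered space of dimension $m$.

For a measure $\nu$ on $\Lambda_m$, let $F_\nu(y)=\nu\{z\mid z\le y\}$. We write $\nu\succeq0$ if $F_\nu\ge0$ on $\Delta_m$. We use three elementary facts.

- **(D1)** If $F_\nu\ge0$ on a dense subset of $\Delta_m$, then one-sided limits give $\nu(D_1\times\dots\times D_m)\ge0$ for all initial segments $\{0\}\subseteq D_1\subseteq\dots\subseteq D_m$ of $[0,1)$. Hence $\nu\succeq0$, and $h\nu\succeq0$ for every retiming $h$.
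- **(D2)** $F_\nu$ is right-continuous and determines $\nu$. So if $\nu\succeq0$ and $\nu\ne0$, then $F_\nu>0$ on a non-empty open set. Consequently, an average of measures $\succeq0$ is non-zero whenever a positive proportion of them are non-zero.
- **(D3)** Let $A(x,y)$, for $x\in\Delta_k$ and $y\in\Delta_m$, depend only on the relative order of the coordinates. There are coefficients $c_\theta$ such that, whenever $x$ and $y$ share no coordinate,
$$A(x,y)=\sum_\theta c_\theta\prod_{j=1}^m\mathbf 1[x_{\theta(j)}\le y_j].$$
Here $x_0=0$, and $\theta$ ranges over the monotone maps $[m]\to\{0,\dots,k\}$. This is Möbius inversion: the relative order is described by $\theta_y(j)=|\{i\ge1\mid x_i<y_j\}|$, and the product equals $\mathbf 1[\theta\le\theta_y]$.

## 3 Probabilistic Timed Automata and Deadline Formulae

A PTA has finitely many locations and clocks, an invariant for each location, and finitely many probabilistic edges. An edge consists of a source location, a guard, and a rational distribution over *outcomes*. An outcome is a set of clocks to reset together with a target location. Guards and invariants are conjunctions of strict or non-strict comparisons of clocks with natural numbers. We use the standard semantics and well-formedness assumptions, as in [21]. All numbers are written in binary.

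**Strategies.** A *pure strategy* assigns a legal time and edge for the next transition to each finite sequence of outcomes that it can produce. It is thus a finitely branching tree, with a probability measure on its paths. A *strategy* $\sigma$ is a measurable family $(\pi_\omega)$ of pure strategies, indexed by a random seed $\omega$. This includes strategies that draw each delay and edge from an arbitrary Borel kernel: take a sequence of independent uniform numbers as the seed.

We consider two modes of *admissibility*.

- In the *almost-sure mode*, $\sigma$ is admissible if time diverges with probability 1.
- In the *sure mode*, a parity condition on locations is given. Then $\sigma$ is admissible if every path of every $\pi_\omega$ is time-divergent and satisfies the parity condition.

Note that a strategy remembers its seed, so each path is generated by a single $\pi_\omega$.

For finitely many thresholds, this generality adds nothing. The vector of probabilities under $\sigma$ is an average of the vectors under the $\pi_\omega$, and hence a finite convex combination of them (compare [14]). This agrees with the conjecture in [21].

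**Deadline formulae.** Fix an integer horizon $K\ge1$ and sets of locations $T_1,\dots,T_r$. Let $H_i$ be the time of the first visit to $T_i$, or $K$ if there is no visit before time $K$. A *timing predicate* is a Boolean combination of comparisons $u\sim c$ and $u-v\sim c$, where $u,v$ are variables, $c\in\mathbb Z$ and ${\sim}\in\{<,\le,=\}$. A *deadline objective* has the form
$$\forall t\in[0,K]^m.\quad \gamma(t)\ \Rightarrow\ \sum_i c_i\Pr\big(\psi_i(H,t)\big)\ \unrhd\ a_0+\sum_{j=1}^m a_jt_j .$$
Here $\gamma$ and the $\psi_i$ are timing predicates, the coefficients are rational, and $\unrhd\in\{\ge,>\}$. A *deadline formula* is a conjunction of deadline objectives.

Deadline formulae express time-bounded reachability, piecewise linear bounds on latency distributions with integer breakpoints, stochastic dominance, and equality of joint laws of tuples of the $H_i$. In Example 1 we can also require $\Pr(H_1\le t)=(t-1)/2$ for all $t\in[1,2]$. The strategy given there satisfies this, while no strategy using countably many delays does.

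**Theorem 1.** *In both modes, the following problem is EXPTIME-complete: given a PTA, a horizon and a deadline formula, decide whether some admissible strategy satisfies the formula.*

## 4 Verifying Deadline Formulae of PTAs

We first restate the problem in terms of measures. We then present the transfer principle and two finite descriptions, one for the condition $\nu\succeq0$ and one for strategies. Finally, we combine them in an algorithm. Proposition 1 and the lemmas of this section are proved in the appendix.

Throughout, $N$ is one plus the largest number of quantified times in an objective.

**From formulae to measures.** Extend a retiming $h$ to all times by $n+x\mapsto n+h(x)$, for $n\in\mathbb N$ and $x\in[0,1)$, with $h(0)=0$. The extension is strictly increasing and commutes with adding 1. It therefore preserves guards, invariants, timing predicates and divergence. Applying it to all transition times turns an admissible strategy $\sigma$ into an admissible strategy $h\sigma$.

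The *type* of a tuple of times in $[0,K]$ records their integer parts, and the order of their fractional parts relative to each other and to 0. A tuple is determined by its type and the increasing list of its distinct non-zero fractional parts. The law $\mu_\sigma$ of $H$ is thus a probability measure on an ordered space, and $\mu_{h\sigma}=h\mu_\sigma$.

Splitting each objective according to the type of $t$ gives exponentially many *constraints* $q$ of the form
$$\forall y\in\Delta_{m_q}.\quad \int A_q(x,y)\,d\mu_\sigma(x)-\sum_j a_{q,j}\,\lambda\big((0,y_j]\big)\ \unrhd\ 0. \tag{1}$$
Here $\lambda$ is Lebesgue measure, and $A_q$ is as in (D3) on each simplex. To make (1) invariant under retimings, we let $\lambda$ range over all probability measures on $I$.

Define a measure $\nu_q(\sigma,\lambda)$ on $\Lambda_{m_q}$ as follows. On each simplex, sum the images of $\mu_\sigma$ under the maps $x\mapsto(x_{\theta(j)})_j$, with the coefficients from (D3). Then subtract, for each $j$, $a_{q,j}$ times the image of $\lambda$ under $u\mapsto(0,\dots,0,u,\dots,u)$, with $j-1$ zeros.

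This construction is linear and commutes with retimings. For each monotone $f:I\to[N]$, the profile $f\nu_q$ is a fixed linear function of $f\mu_\sigma$ and $f\lambda$. If $\mu_\sigma$ is diffuse, then the left side of (1) equals $F_{\nu_q}(y)$.

Call $(\sigma,\lambda)$ a *solution* if $\sigma$ is admissible and $\nu_q(\sigma,\lambda)\succeq0$ for all $q$. It is *diffuse* if $\mu_\sigma$ and $\lambda$ are. By (D1), solutions are closed under retimings and averaging.

**Lemma 1.** *The formula is satisfied by an admissible strategy if and only if there is a solution with $\nu_q\ne0$ for every strict constraint $q$. Such a solution can be taken to be diffuse.*

**The transfer principle.** The following result does not refer to automata. It gives a condition on finitely many profiles under which retimed copies of given measures cancel exactly.

**Proposition 1.** *Let $c_0,\dots,c_n$ be measures on an ordered space of dimension at most $N-1$. Let $W$ be a linear space of $[N]$-profiles such that:*

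1. *all $[N]$-profiles of all the $c_i$ lie in $W$;*
2. *every element of $W$ is a non-negative combination of the standard profiles of the $c_i$.*

*Then there are random retimings $h_i$ and weights $w_i\ge0$, with $w_0>0$ and $\sum_iw_i=1$, such that $\sum_i w_i\,\mathbb E[h_ic_i]=0$.*

The proof cancels the profile on finer and finer partitions. Averaging makes the error on the next partition small. That error can then be corrected at a cost proportional to its size, however fine the partition is.

**Probes.** Fix $m$ and cuts $0=u_0<\dots<u_n=1$, with blocks $B_i=(u_{i-1},u_i]\cap I$. A *probe* $\iota$ divides the indices $0,\dots,m+1$ into consecutive non-empty *clusters*. Each cluster is either *fixed* at a cut or *moving* in a block. A moving cluster is further split into a non-empty left part and a non-empty right part.

The first cluster is fixed at $u_0$ and the last at $u_n$. Clusters are placed in order along $u_0,B_1,u_1,\dots,B_n,u_n$. A block may hold several clusters, and a cut at most one.

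The *value* $\langle\iota,\nu\rangle$ is the $\nu$-measure of the set of $z\in\Lambda_m$ such that:

- $z_r\le u_i$, for each cluster fixed at $u_i$ with last index $r$;
- $z_l<z_r$ and $z_r\in B_i$, for each cluster moving in $B_i$ whose parts end at $l$ and $r$.

Without moving clusters, this is a value of $F_\nu$. Informally, a moving cluster differentiates $F_\nu$ in the distance between its two parts, at distance zero, and integrates over the block. On the standard cuts, the value is a linear function of the standard profile.

The *shape* of $\iota$ is a vector $\alpha\in\{0,1,2\}^{\{0,\dots,m\}}$. We let $\alpha_j=2$ if $j$ and $j+1$ lie in different clusters, $\alpha_j=1$ if they lie in different parts of a moving cluster, and $\alpha_j=0$ otherwise. Shapes are ordered componentwise. Raising entries of a shape to 2, or replacing a 1 by 0, gives a shape. If $m<N$, every shape occurs on the standard cuts. We say that $\nu$ *vanishes* on $\alpha$ if all probes of shape $\alpha$, on all cuts, have value 0.

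A derivative of a non-negative function has a known sign where the function vanishes. Mixed derivatives need more care. For instance, $g_1^2+g_2^2-g_1g_2$ is non-negative and vanishes at the origin with its first derivatives, yet its mixed derivative is negative. The following definition identifies the signs that are determined.

Let $Z$ be a downward-closed set of shapes. A shape $\alpha\notin Z$ is *forced* if the positions of its 1s can be listed as $j_1,\dots,j_d$ so that, for every $i$,
$$\alpha[\,j_i\mapsto0;\ j_{i+1},\dots,j_d\mapsto2\,]\in Z. \tag{2}$$
The other shapes outside $Z$ are *free*. We use the same words for probes. Shapes outside $Z$ that contain no 1 are forced. If $\alpha$ is forced, then $\alpha[j\mapsto0]\in Z$ whenever $\alpha_j=1$.

For $m<N$, let $C_Z$ be the cone of $[N]$-profiles of $\Lambda_m$ on which probes with shape in $Z$ are zero and forced probes are non-negative.

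**Lemma 2.** *Let $\nu\succeq0$ be diffuse and vanish on all shapes in $Z$, and let $\alpha$ be forced.*

*(a) All probes of shape $\alpha$ are non-negative on $\nu$.*

*(b) If some probe $\iota$ of shape $\alpha$ has $\langle\iota,h\nu\rangle=0$ for all retimings $h$, then $\nu$ vanishes on all shapes $\beta\le\alpha$.*

**Lemma 3.** *The values of the probes on the standard cuts form a system of linear coordinates for the $[N]$-profiles of $\Lambda_m$. Every element of $C_Z$ is the standard profile of some $\xi\succeq0$ whose $[N]$-profiles all lie in the linear span of $C_Z$.*

**A refined region-graph MDP.** A *configuration* consists of a location, the current time $\tau<K$, the last reset time of each clock, and the first-visit times of the targets visited so far. A *move* consists of a configuration together with either a legal edge and time $\tau'<K$, or the symbol *stop*.

We allow *stop* if the configuration has an admissible continuation whose next transition occurs at time $K$ or later. It determines the value of $H$. An admissible strategy reaches *stop* surely or almost surely, according to the mode.

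The type of a configuration or move consists of its discrete data and the type of its tuple of times. Tuples of the same type are related by a bijective retiming. Hence available moves and transition probabilities depend only on types.

Let $\mathcal M$ be the finite MDP whose states and actions are the $[N]$-words of configurations and moves. Every monotone $f:I\to[N]$ maps configurations and moves to $\mathcal M$, preserving probabilities. Conversely, suppose that the non-zero fractional parts of a configuration avoid the standard cuts. Then every action at its standard word is realized by a move with the same property.

A set $U$ of move types is *closed* if, from every successor of a move in $U$, one can ensure *stop* using only moves in $U$. Here "ensure" means surely or almost surely, according to the mode. A *flow* on $U$ assigns $\varphi(a)\ge0$ to each action $a$ of $\mathcal M$ with type in $U$, so that for each state $s$,
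$$\sum_{a\text{ at }s}\varphi(a)=\mathbf 1[s\text{ is initial}]+\sum_a\varphi(a)\,\mathbf P(a,s).$$
Its values on *stop* actions give a profile for $H$, which we call its *result*.

**Lemma 4.** *Let $U$ be closed.*

*(a) Let $\sigma$ be admissible and almost surely use only moves in $U$, and let $f:I\to[N]$ be monotone. Then $f\mu_\sigma$ is the result of a flow on $U$. The flow can be chosen positive on any given action that $\sigma$ uses, under $f$, with positive probability.*

*(b) Every result of a flow on $U$ is a limit of standard profiles of measures $\mu_\sigma$, for admissible strategies $\sigma$ that use only moves in $U$.*

**The algorithm.** We maintain a set $U$ of move types and, for each constraint $q$, a downward-closed set $Z_q$ of shapes. Given a flow $\varphi$ on $U$ and a probability vector $\ell\in\mathbb R^N$, let $p_q(\varphi,\ell)$ be the profile of $\nu_q$ computed from the result of $\varphi$ and from $\ell$, the latter standing for $\lambda$. Let $\mathrm{LP}(U,Z)$ be the linear system in $(\varphi,\ell)$ requiring $p_q(\varphi,\ell)\in C_{Z_q}$ for all $q$.

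Initially $U$ contains all move types and every $Z_q$ is empty. Repeat the following steps until nothing changes.

1. While $U$ is not closed, remove the types having a successor from which *stop* cannot be ensured within $U$.
2. Reject if $\mathrm{LP}(U,Z)$ is infeasible, or if some $\ell_i$ is zero at all feasible points.
3. If some $\varphi(a)$ is zero at all feasible points, remove the type of $a$ from $U$. Otherwise, if a probe of forced shape $\alpha$ is zero on $p_q$ at all feasible points, add all shapes $\beta\le\alpha$ to $Z_q$.

At the end, accept if and only if $(2,\dots,2)\notin Z_q$ for every strict constraint $q$.

**Correctness of rejection.** We show the following invariant: every diffuse solution almost surely uses only moves in $U$, and its measures $\nu_q$ vanish on the shapes in $Z_q$.

Consider Step 1. Every node of a pure strategy has positive probability. So for almost every seed, the pure strategy uses only moves in $U$, and it ensures *stop* from every configuration that it reaches. The removed types are therefore used with probability 0.

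When $U$ is closed, Lemmas 2(a) and 4(a) show that every diffuse solution gives a feasible point. So does each of its retimings. Some retiming makes $\lambda$ charge any given block, which justifies Step 2.

For Step 3, suppose that a solution uses the type of an action $a$ with positive probability. Then, with positive probability, the fractional parts of such a move lie in a fixed product of disjoint closed subintervals of $I$. A retiming sends these intervals into the blocks prescribed by $a$, and Lemma 4(a) gives a feasible point with $\varphi(a)>0$. This justifies the first case. The second case is Lemma 2(b).

Finally, if $(2,\dots,2)\in Z_q$, then $\nu_q=0$ for every diffuse solution. By Lemma 1, rejection is always correct.

**Correctness of acceptance.** Suppose that the algorithm accepts. Averaging feasible points gives one, $(\varphi^*,\ell^*)$, at which all variables and all forced probes are positive.

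Let $\Pi$ be the polyhedron of triples $(\varphi,\ell,(b_q)_q)$, where $\varphi$ is a flow on $U$, $\ell$ is a probability vector and $b_q\in C_{Z_q}$. Define
$$R(\varphi,\ell,b)=\big(p_q(\varphi,\ell)-b_q\big)_q,\qquad W=\operatorname{span}R(\Pi).$$
The triple $(\varphi^*,\ell^*,(p_q(\varphi^*,\ell^*))_q)$ satisfies all defining inequalities of $\Pi$ strictly, so it lies in the relative interior of $\Pi$. Hence $0$ lies in the relative interior of $R(\Pi)$ [19, Theorem 6.6].

Call a measure on $\bigsqcup_q\Lambda_{m_q}$ a *residual* if it has the form $(\nu_q(\sigma,\lambda)-\xi_q)_q$, where:

- $\sigma$ is admissible and uses only moves in $U$;
- $\lambda$ is a probability measure;
- each $\xi_q\succeq0$ has its standard profile in $C_{Z_q}$, and all its $[N]$-profiles in the span of $C_{Z_q}$.

The space $W$ contains the span of $\prod_qC_{Z_q}$. By Lemma 4(a), it therefore contains all $[N]$-profiles of all residuals.

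By Lemmas 3 and 4, the standard profiles of residuals form a dense convex subset of $R(\Pi)$. Such a subset contains the relative interior [19, Theorem 6.3], and hence a neighborhood of $0$ in $W$. We can thus choose residuals $c_1,\dots,c_n$ whose standard profiles span $W$ with non-negative coefficients.

For strict $q$ we have $C_{Z_q}\ne\{0\}$, because $(2,\dots,2)\notin Z_q$. So we can also choose a residual $c_0$ with $\xi_q\ne0$ for all strict $q$.

Now apply Proposition 1. Let $\sigma$ choose $i$ with probability $w_i$ and play the strategy of $c_i$, retimed by $h_i$. Define $\lambda$ and the $\xi_q$ by the same averaging. Then $\sigma$ is admissible and $\nu_q(\sigma,\lambda)=\xi_q\succeq0$ for all $q$. Since $w_0>0$, (D2) gives $\xi_q\ne0$ for strict $q$. By Lemma 1, some admissible strategy satisfies the formula.

**Complexity.** Availability of *stop* is decided on the region-graph MDP with the usual tick clock, on which divergence is a Büchi condition [7,20,21]. In the almost-sure mode, this is an almost-sure Büchi problem. In the sure mode, it is a two-player game whose objective is a conjunction of a parity and a Büchi condition. Recording the largest priority since the last tick turns it into a parity game with polynomially many priorities. Both problems take exponential time.

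There are exponentially many types, words, constraints and probes, and the coefficients of $\mathrm{LP}(U,Z)$ are computable in exponential time. Every round except the last shrinks $U$ or enlarges some $Z_q$. The algorithm thus solves exponentially many linear programs of exponential size.

For hardness we use countdown games, which are EXPTIME-complete [12]. In such a game, one player repeatedly chooses a positive integer duration available at the current vertex, and the opponent chooses an edge with that duration. The first player wins if the total duration hits a given number $c$.

A one-clock PTA simulates the game, replacing the opponent by a uniformly random choice. Between rounds, the strategy may move instantly to a target in which time diverges. A winning play has at most $c$ rounds, so winning with probability 1 is the same as winning surely. Hence the first player wins if and only if $\Pr(H_1=c)\ge1$ is satisfiable with horizon $c+1$. This completes the proof of Theorem 1. ∎

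## 5 Time Windows and Undecidability

A deadline objective observes a bounded number of times along each path. We now show that this restriction cannot simply be dropped. A *window formula* is defined like a deadline formula, except that the $\psi_i$ are Boolean combinations of atoms $\Diamond_{(t,t']}T$. Such an atom states that some transition enters $T$ at a time in $(t,t']$, where $t$ and $t'$ are quantified times or integers.

**Theorem 2.** *In both modes, it is undecidable whether some admissible strategy satisfies a window formula. This holds for horizon 1, eight quantified times, and timed automata with two clocks and no probabilistic branching. It also holds if only finite mixtures of pure strategies are allowed.*

*Proof.* Solvability in $\mathbb N^k$ of systems of quadratic equations with integer coefficients is undecidable [15]. Given such a system $e_1=\dots=e_s=0$, let $p=-\sum_je_j^2$. Then $p\le0$, and $p$ has degree at most 4.

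The automaton emits one finite word at strictly increasing times in $(0,1)$, and then lets time diverge. Each letter is represented by entering a set of locations. Two clocks suffice: one is never reset, and the other is reset at every transition. The word has one of four forms:

- a *main word* $\#^4a_1^{n_1}\cdots a_k^{n_k}$;
- a *transport word*, which is any interleaving of $d_1d_2d_3d_4$ and $f_1f_2f_3f_4$;
- the word $g_1g_2g_3g_4$;
- the word $b_1b_2b_3b_4b_5$.

Write $p(n)=\sum_{|i|\le4}\gamma_i\prod_l\binom{n_l}{i_l}$, where $|i|=\sum_li_l$. For $u=\#^{4-|i|}a_1^{i_1}\cdots a_k^{i_k}$, let $c_u=\gamma_i/\binom4{|i|}$. Let $c_{d_1d_2d_3d_4}=1$ and $c_{f_1f_2f_3f_4}=-1$, and let $c_u=0$ for all other words of length 4. Summing $c_u$ over all occurrences of subsequences $u$ gives $p(n)$ in a main word, and 0 in every other word.

For $0\le t_1<t_2\le t_3<t_4\le t_5<t_6\le t_7<t_8\le1$, let $J_i=(t_{2i-1},t_{2i}]$. Define the following events.

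- $E_u$: each $J_i$ contains the letter $u_i$.
- $E_{\rm main}$: each $J_i$ contains one of the letters $\#,a_1,\dots,a_k$.
- $E_b$: all of $b_1,\dots,b_5$ occur within the windows, and each window contains one of them.

The formula requires that $\#$ occurs with positive probability, and that for all such windows,
$$\Pr(E_{\rm main})\le\Pr(E_{g_1g_2g_3g_4}), \tag{3}$$
$$\sum_uc_u\Pr(E_u)+\Pr(E_b)\ge0. \tag{4}$$

Suppose that an admissible strategy satisfies the formula. The emitted word $w$ is almost surely finite. Sum (3) over all increasing quadruples of dyadic intervals of length $2^{-r}$. The right side is at most 1. By monotone convergence, $\binom{|w|}4$ is integrable.

Now sum (4) in the same way. On each path, $E_b$ holds for at most one quadruple, and for none when $r$ is large. The other terms are dominated by $\binom{|w|}4\sum_u|c_u|$, and they converge to the sum of $c_u$ over all occurrences of subsequences. In the limit, the expectation of $p(n)$ over main words is non-negative. Since $p\le0$ and main words have positive probability, $p$ has a root.

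Conversely, let $p(n)=0$. We give weights to finitely many timed words, and normalize at the end. Give weight 1 to one timing of the main word for $n$. Let $\kappa$ be the measure on $\Delta_4$ that gives mass $c_u$ to the times of each occurrence of each $u$ in this word. Its total mass is $p(n)=0$.

Choose $x^*\in\Delta_4$ avoiding the times of the main word. For each $x$ with $\kappa(x)\ne0$, add a transport word of weight $|\kappa(x)|$. If $\kappa(x)>0$, it has the $f_i$ at $x$ and the $d_i$ at $x^*$; otherwise the roles are exchanged. Together, these words contribute $-\kappa(J_1\times\dots\times J_4)$ to (4).

The main word contributes exactly $\kappa(J_1\times\dots\times J_4)$, unless every window contains one of its letters and some window contains two. In that case the discrepancy is at most a constant $M$, and some five of its times lie within the windows and meet all of them.

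So for every five times of the main word, add $b_1\cdots b_5$ at those times with weight $M$. This ensures (4). For every four of its times, add $g_1\cdots g_4$ with weight 1. This ensures (3). ∎

## 6 Conclusion

Within a bounded horizon, a continuum of affine threshold objectives on first-visit times can be decided exactly for PTAs, in the same complexity class as a single threshold. The corresponding problem for time windows is undecidable.

Several questions remain. Our witnessing strategies are obtained as limits, and we do not know whether they always have a closed form as in Example 1. It would also be useful to combine deadline objectives with untimed thresholds, and to allow polynomial thresholds. Removing the horizon appears harder: already for Markov chains, thresholds at all times lead to the Positivity problem for linear recurrences [1].

## A Appendix

### A.1 Proof of Lemma 1

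Suppose that $\sigma$ satisfies the formula, and let $\lambda$ be Lebesgue measure. For a bijective retiming $h$, the left side of (1) for $(h\sigma,h\lambda)$ at $y$ equals that for $(\sigma,\lambda)$ at $h^{-1}y$. Average over $h(x)=x^V$, with $V$ uniform in $[1,2]$. The resulting pair is diffuse and satisfies (1), so it is a solution of the required kind.

Conversely, take a solution with $\nu_q\ne0$ for all strict $q$. The same averaging makes it diffuse, and preserves these properties by (D1) and (D2). Next average, with positive weights, over the countably many rational piecewise linear bijective retimings. Now $\lambda$ has full support. Moreover, for strict $q$ we have $F_{\nu_q}>0$ on all of $\Delta_{m_q}$, because the images of any non-empty open set cover the simplex.

The distribution function of $\lambda$ is now a bijective retiming that sends $\lambda$ to Lebesgue measure. Applying it gives a strategy that satisfies the formula. ∎

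### A.2 Technical lemmas required for Proposition 1

The first lemma is a known consequence of Ramsey's theorem (compare [16]). We include its short proof.

**Lemma 5.** *For all $n$ and $\eta>0$, there are $M$ and a random strictly increasing map $\gamma:[n]\to[M]$ such that the laws of $\gamma(S)$ and $\gamma(S')$ are within $\ell^1$-distance $\eta$ whenever $S,S'\subseteq[n]$ have the same size.*

*Proof.* The sum of these distances is the maximum of
$$\mathbb E\sum_{|S|=|S'|}\big(\phi_{S,S'}(\gamma(S))-\phi_{S,S'}(\gamma(S'))\big)$$
over all families of functions $\phi_{S,S'}:2^{[M]}\to[-1,1]$. By the minimax theorem, it suffices to find, for each family, one map $\gamma$ making the sum at most $\eta$.

Color each subset of $[M]$ by its values under the family, rounded down to multiples of $\eta4^{-n}$. The number of colors does not depend on $M$. For large $M$, Ramsey's theorem gives an $n$-element set in which subsets of equal size have equal color. Let $\gamma$ enumerate this set. ∎

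Let $W(L)$ be the space of $L$-profiles $\delta$ such that $f\delta\in W$ for every monotone $f:L\to[N]$. It is closed under monotone maps $L\to L$.

**Lemma 6.** *There is a constant $C$, independent of $L$, such that every $\delta\in W(L)$ is a finite sum $\sum_jg_jv_j$, with monotone maps $g_j:[N]\to L$, profiles $v_j\in W$, and $\sum_j\|v_j\|\le C\|\delta\|$.*

*Proof.* Number the elements of both $L$ and $[N]$ from 0. The *degree* of a word is its number of distinct non-zero letters, which is at most $N-1$. Suppose that all words in the support of $\delta$ have degree at most $r$. If $r=0$, then $\delta=gf\delta$ for the constant maps $f$ and $g$ with value 0.

Let $r\ge1$. For non-zero letters $a=(a_1<\dots<a_r)$ and $\epsilon\in\{0,1\}^r$, define
$$f_{a,\epsilon}(x)=|\{i\in[r]\mid x\ge a_i+\epsilon_i\}|,\qquad v_a=\sum_\epsilon(-1)^{|\epsilon|}f_{a,\epsilon}\delta\ \in W.$$
Let $g_a(i)=a_{\min(i,r)}$, with $a_0=0$.

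Changing $\epsilon_i$ changes $f_{a,\epsilon}$ only at the letter $a_i$. So only words whose non-zero letters are exactly $a$ contribute to $v_a$. Hence $\sum_a\|v_a\|\le2^r\|\delta\|$.

Such a word is fixed by $g_af_{a,0}$. For $\epsilon\ne0$, let $i$ be least with $\epsilon_i=1$. Then $g_af_{a,\epsilon}$ identifies $a_i$ with $a_{i-1}$, and so lowers the degree. Therefore $\delta-\sum_ag_av_a$ is supported on words of degree less than $r$. It lies in $W(L)$ and has norm at most $2^r\|\delta\|$. Induction on $r$ completes the proof. ∎

### A.3 Proof of Proposition 1

A *combination* is a finite sum of terms $w\cdot hc_i$, where $w>0$ and $h$ is a retiming. Its *weight* is the sum of the coefficients $w$. A finite partition $\mathcal B$ of $I$ into intervals of positive length is a finite linear order, and assigns to each measure a $\mathcal B$-profile. By hypothesis 1, the $\mathcal B$-profile of a combination lies in $W(\mathcal B)$.

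*Corrections.* Write each vector of a basis of $W$, and its negative, as in hypothesis 2. This shows that each $v\in W$ is the standard profile of a combination of weight $O(\|v\|)$. For each monotone $g:[N]\to\mathcal B$, some retiming sends the $i$-th standard block into $g(i)$ for all $i$. By Lemma 6, every $\delta\in W(\mathcal B)$ is therefore the $\mathcal B$-profile of a combination of weight at most $C'\|\delta\|$, where $C'$ does not depend on $\mathcal B$.

*Refinement.* We construct partitions $\mathcal B_s$ and combinations $e_s$ with zero $\mathcal B_s$-profile. Let $\mathcal B_0=\{I\}$, and let $e_0=d_0$ be $c_0$ plus a correction that cancels its $\mathcal B_0$-profile.

Given $e=e_{s-1}$, choose $\eta>0$ with $(N\|e\|+2)\eta\le2^{-s}$. Split each block of $\mathcal B_{s-1}$ into $n\ge N$ equal *pieces*. Take $n$ so large that:

- tuples with two coordinates in one piece have $|e|$-mass at most $\eta$;
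- every retiming occurring in $e$ sends the first $s$ rationals of $I$, in a fixed enumeration, to distinct pieces.

Take $M$ and $\gamma$ from Lemma 5. Let $\mathcal B_s$ split each block of $\mathcal B_{s-1}$ into $M+2$ equal parts. Define a random retiming $k_s$ that maps the $i$-th piece of a block affinely into its part number $\gamma(i)+1$. We use an independent copy of $\gamma$ in each block.

Consider two tuples with the same $\mathcal B_{s-1}$-word $u$, each having its coordinates in distinct pieces. The laws of the $\mathcal B_s$-words of their images are within $N\eta$. Fix one such law $p_u$ for each $u$. The $\mathcal B_s$-profile of $\mathbb E[k_se]$ is then within $N\eta\|e\|+2\eta\le2^{-s}$ of $\sum_ue(u)p_u$, where $e(u)$ is the mass of $u$. That sum is zero.

Hence some correction $d_s$ of weight at most $C'2^{-s}$ makes the $\mathcal B_s$-profile of $e_s=\mathbb E[k_se]+d_s$ zero.

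*The limit.* Take the $k_s$ independent. For a term $w\cdot hc_i$ of $d_r$, consider the maps $k_s\circ\dots\circ k_{r+1}\circ h$ as $s\to\infty$. The successive images of a point lie in blocks of $\mathcal B_s$ whose lengths tend to 0. Each of these blocks contains the closure of the next, because the extreme parts are never used. So the maps converge pointwise, and the limit of each point lies in all its blocks.

The limit map is monotone, and it separates any two rationals by the choice of $n$. It is therefore a retiming.

Let $e_\infty$ be the sum, over all terms of all $d_r$, of $w$ times the expected image of $c_i$ under the limit map. Its total weight is finite. Its $\mathcal B_s$-profile differs from that of $e_s$ only through the terms of $d_r$ with $r>s$, so the norm of this profile tends to 0.

These norms are non-decreasing in $s$, so they are all zero. The partitions generate the Borel sets, and hence $e_\infty=0$. Grouping the terms by $i$ and normalizing the weights gives the result. ∎

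### A.4 Proof of Lemma 2

We use Riemann sums of the following kind. Take a fine grid in the interior of a block $B$. For consecutive grid points $u<u'$, add both as cuts, and place specified clusters at $u$, in $(u,u']$ or at $u'$. The earlier moving clusters of $B$ go to the left of $u$, and the later ones to the right of $u'$. Sum the values over all pairs $(u,u')$ and let the mesh tend to 0.

In the limit, the restrictions on the other moving clusters disappear, because distinct moving clusters have strictly increasing positions $z_r$. All limits below follow by dominated convergence, using that $\nu$ is diffuse.

Let $\iota$ have a cluster moving in $B$, with parts ending at $l$ and $r$. Let $\iota_{u,u'}$ fix these parts at $u$ and $u'$, and let $\iota_u$ fix the whole cluster at $u$. In the difference of their values, the condition on this cluster is $z_l\le u<z_r\le u'$. These events are disjoint, and their union converges to the event $z_l<z_r\in B$. Thus
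$$\langle\iota,\nu\rangle=\lim\sum_{u,u'}\big(\langle\iota_{u,u'},\nu\rangle-\langle\iota_u,\nu\rangle\big). \tag{5}$$
The probes on the right have 2 and 0, respectively, in position $l$ of their shapes.

**(a)** Take the list $j_1,\dots,j_d$ from (2), and let $\alpha^i=\alpha[j_{i+1},\dots,j_d\mapsto2]$. Probes of shape $\alpha^0$ are non-negative by (D1). For shape $\alpha^i$, apply (5) at position $j_i$. The first terms have shape $\alpha^{i-1}$, and the subtracted terms vanish by (2). The claim follows by induction.

**(b)** We first show that $\nu$ vanishes on $\alpha$. Suppose that a probe $\kappa$ of shape $\alpha$ has positive value. Keep its fixed clusters in place. The values of probes of shape $\alpha$ then define a measure on the positions of the moving clusters, which is non-negative by (a).

This measure charges a product of disjoint closed intervals that avoid the fixed clusters. Choose a bijective retiming $h$ that sends the occupied cuts of $\kappa$ to those of $\iota$, and these intervals into the corresponding blocks of $\iota$. Then $\langle\iota,h\nu\rangle>0$, a contradiction.

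Now let $\beta\le\alpha$. If $\beta$ has a 0 where $\alpha$ has a 1, then $\beta\in Z$. Otherwise we pass from $\alpha$ to $\beta$ one entry at a time, first making all changes from 2 to 0 and then all changes from 2 to 1. The intermediate vectors are shapes, since they arise from $\beta$ by raising entries to 2. We show that each step preserves vanishing.

A change from 2 to 0 merges two adjacent clusters, which cannot both be moving. There are three cases.

- *Two fixed clusters* merge at a cut $u$. Place the left one at $u-\eta$ and let $\eta\to0$. If $u=0$, place the right one at $\eta$ instead.
- *A fixed cluster merges with the following moving cluster.* The new value is the limit of Riemann sums with the fixed cluster at $u$ and the moving cluster in $(u,u']$.
- *A moving cluster merges with the following fixed cluster.* Let the parts of the former end at $l$ and $r$, and let the latter end at $g$. The new condition $z_l<z_g\in B$ splits into $z_l<z_r=z_g\in B$ and $z_r<z_g\in B$. The first is the limit of Riemann sums with the moving cluster in $(u,u']$ and the fixed cluster at $u'$. The second defines a probe whose shape is below $\alpha[l\mapsto0]\in Z$.

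For a change from 2 to 1, apply (5). The first terms have the current shape. The subtracted terms arise from it by merging two fixed clusters. So both vanish. ∎

### A.5 Proof of Lemma 3

*Cells.* Given a shape $\beta$, choose disjoint closed intervals of positive length, in order, one for each cluster. The first starts at 0 and the last ends at 1. Put a *mark* inside the interval of each moving cluster. The marks and the endpoints other than 0 and 1 are the *breakpoints*.

Consider the set of $y\in\Delta_m$ in which every coordinate lies in the interval of its cluster, with left parts below their marks and right parts above. By (D3), its indicator agrees with $F_\xi$ away from the breakpoints, for a finitely supported measure $\xi$ whose coefficients depend only on $\beta$. We call $\xi$ a *cell* of shape $\beta$. By (D1), $\xi\succeq0$. We take all breakpoints off the standard cuts.

For a probe $\iota$ on the standard cuts with $d$ moving clusters, and a cell $\xi$, we have
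$$\langle\iota,\xi\rangle=\sum_{a_1<\dots<a_d}\ \sum_{J\subseteq[d]}(-1)^{|J|}F_\xi(y^{a,J}). \tag{6}$$
Here $a_i$ ranges over the breakpoints in the block of the $i$-th moving cluster. The point $y^{a,J}$ puts fixed clusters at their cuts and the $i$-th left part just below $a_i$. It puts the $i$-th right part just below $a_i$ if $i\in J$, and just above $a_i$ otherwise. To verify (6), apply it to a point mass at $z$: the inner sum factorizes, and the $i$-th moving cluster contributes $\mathbf 1[z_l<z_r=a_i]$.

Suppose that $\iota$ has shape $\alpha$, that $\xi$ has shape $\beta$, and that $\langle\iota,\xi\rangle\ne0$. Then some $y^{a,J}$ lies in the cell. If $\beta_j=2$, the coordinates $j$ and $j+1$ are a positive distance apart, so $\alpha_j=2$. If $\beta_j=1$, they are separated by a mark, so $\alpha_j\ne0$. Hence $\alpha\ge\beta$.

Every $[N]$-profile of a cell is the standard profile of another cell of the same shape. We obtain:

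**(∗)** If $\beta\notin Z$, all probes with shape in $Z$ are zero on all $[N]$-profiles of cells of shape $\beta$.

*Narrow cells.* Call a cell *narrow* if each of its intervals contains at most one cut, and marked intervals contain none. The inner sum in (6) factorizes over the intervals of the cell. A moving cluster at a left endpoint gives zero. So a non-zero term treats each interval in one of the following ways.

- In an unmarked interval, an initial portion of the indices, possibly empty, is fixed at the cut in that interval. The remaining indices, if any, form one moving cluster at the right endpoint, which contributes the factor $-1$.
- In a marked interval, the indices either form one moving cluster at the mark, with the same two parts and factor 1, or they form two moving clusters, one at the mark and one at the right endpoint.

If a moving cluster sits at a right endpoint, then $\beta_j=0$ at the position $j$ between its parts. Hence $\alpha[j\mapsto0]\ge\beta$. If $\beta\notin Z$, such a probe is therefore free.

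*Coordinates.* For a probe $\iota$ with $d$ moving clusters, choose a narrow cell $\xi_\iota$ of the same shape. Put its unmarked intervals around the cuts occupied by $\iota$, and its marked intervals inside the corresponding blocks. By the case analysis, $\langle\iota,\xi_\iota\rangle=1$. Every other probe that is non-zero on $\xi_\iota$ has more than $d$ moving clusters, one of them at a right endpoint. This triangular structure shows that the probes are linearly independent.

We now count, using generating functions in a variable $x$ that marks $m$. The $[N]$-words of $\Lambda_m$ are counted by
$$\sum_s\binom{s+N-1}{s}\frac{x^s}{(1-x)^{s+1}}=\frac{(1-x)^{N-1}}{(1-2x)^N}.$$
A probe puts any number of indices from $[m]$ on each of the $N+1$ cuts, and a sequence of moving clusters in each block. Probes are therefore counted by
$$(1-x)^{-N-1}\Big(1-\frac{x^2}{(1-x)^2}\Big)^{-N},$$
which is the same function. Thus the probes form a system of coordinates.

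Let $e_\iota$ denote the corresponding unit vectors. Let $V_d$ be the span of the $e_\kappa$ for free probes $\kappa$ with more than $d$ moving clusters. If the shape of $\iota$ is outside $Z$, the standard profile of $\xi_\iota$ is $e_\iota$ modulo $V_d$.

*Negative directions.* Let $\iota$ be free, with shape $\alpha$ and $d$ moving clusters. List positions of 1s as in (2) for as long as possible, treating unlisted positions as later ones. Let $R\ne\emptyset$ be the set of positions that remain. For every $j\in R$, the shape
$$\beta^j=\alpha[\,j\mapsto0;\ R\setminus\{j\}\mapsto2\,]$$
lies outside $Z$.

For $j\in R$, let $[a_j,b_j]$ be the interval of the corresponding cluster in $\xi_\iota$. Let $G_j$ indicate that all coordinates of this cluster lie in that interval. Let $G$ be the product of the indicators in $\xi_\iota$ of the other clusters. Put $D_j=G_j\cdot(y_{j+1}-y_j)/(b_j-a_j)$ and $\varepsilon=1/m$, and define
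$$\Phi=G\cdot\Big(\sum_{j\in R}G_j\prod_{i\in R\setminus\{j\}}D_i^{1+\varepsilon}-\prod_{i\in R}D_i\Big).$$
Then $\Phi\ge0$. Indeed, suppose that all $D_i$ are positive, and let $D_j$ be the smallest. Since $D_j\le1$, we have $\prod_{i\ne j}D_i^{\varepsilon}\ge D_j$, so the $j$-th summand dominates the subtracted term.

The function $D_i$ is the average of the marked indicator over all positions of the mark. The function $D_i^{1+\varepsilon}$ is an integral, over $a_i<c<c'<b_i$, of the indicator that the left part lies in $[a_i,c]$ and the right part in $[c',b_i]$. The density is a positive multiple of $(c'-c)^{\varepsilon-1}$, which is integrable.

Hence $\Phi$ agrees almost everywhere with $F_{\zeta_\iota}$, where $\zeta_\iota$ is a signed integral of narrow cells with shapes outside $Z$. By (D1), $\zeta_\iota\succeq0$.

The subtracted term of $\Phi$ contributes $-e_\iota$ modulo $V_d$ to the standard profile. The $j$-th summand is a positive integral of cells of shape $\beta^j$. These have $d-|R|$ marked intervals and $2|R|-1$ unmarked intervals without a cut. By the case analysis, every probe that is non-zero on such a cell is free and has at least $d+|R|-1$ moving clusters. If it has exactly $d$, then $|R|=1$ and its value is negative.

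Modulo $V_d$, the standard profile of $\zeta_\iota$ is therefore $-e_\iota$ minus a non-negative combination of vectors $e_\kappa$, for free probes $\kappa$ with $d$ moving clusters. Adding multiples of the cells $\xi_\kappa$ leaves $-e_\iota$ modulo $V_d$.

*Conclusion.* Let $\Gamma$ be the cone generated by the standard profiles of the $\xi_\iota$ with shape outside $Z$ and of the $\zeta_\iota$. By downward induction on $d$, the cone $\Gamma$ contains every $V_d$. It thus contains $e_\iota$ for all forced probes and $\pm e_\iota$ for all free probes, so $C_Z\subseteq\Gamma$. All the generating measures are $\succeq0$. By (∗), all their $[N]$-profiles lie in the span of $C_Z$. ∎
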